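\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\var}{\operatorname{var}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\title{\Large Uniformly accurate approximations to the fixed-effects information in\\ mixed models with canonical, probit or complementary log-log link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Designs for generalized linear mixed models are usually chosen using approximations to the Fisher information that are justified empirically or in one asymptotic regime. We construct a decreasing sequence of approximations $M^{(k)}$ to the information matrix $M$ for the fixed effects, with the variance components known. The $k$th is the value of a least squares problem over functions of the random effects. It involves interactions of at most $k$ responses and does not use the marginal likelihood. For normal random effects and a canonical link we prove that $M\preceq M^{(k)}\preceq(1+2^{-\sqrt k})M$, whatever the block size, the treatments, the parameter values, and the number and covariance of the random effects. Similar bounds hold for the probit and complementary log-log links. Over the canonical class, which includes vector responses, the constant $3/2$ at $k=1$ and the order $\sqrt k$ of the exponent are best possible. In this class, a design that is $D$-optimal for $M^{(1)}$ has efficiency at least $2/3$, and a local reparameterization that does not use the responses leaves at most a third of the information missing, up to an arbitrarily small excess. For binary responses, under a general position condition, $M^{(1)}$ is also asymptotically exact under strong dependence, with any number of random effects.
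\end{abstract}

\section{Introduction}

When a blocked experiment yields binary or count data, a generalized linear mixed model is a natural basis for the analysis, and hence for the design. The obstacle is the Fisher information matrix. For $m$ binary responses in a block it is a sum over $2^m$ outcomes, and every term involves integrals over the random effects.

Most work on design therefore uses a substitute, derived from marginal or penalized quasi-likelihood \citep{mm,tekle} or from generalized estimating equations \citep{wv}. Other options are simulation \citep{um}, conjugate random effects \citep{ss}, and expansions for large blocks \citep{jwb,mbw}. \citet{ww} assessed the marginal approximations against the likelihood for the logistic random intercept model. After a correction for attenuation these often performed well, but they could fail under strong dependence, for which a separate asymptotic approximation was needed. Those authors left open the treatment of richer random effects and of other links. Their findings raise a broader question: can one approximation be trusted in every regime, for every random effects structure?

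We show that it can, for normal random effects and canonical, probit or complementary log-log links. We define matrices $M^{(1)}\succeq M^{(2)}\succeq\cdots$ whose relative error is bounded by a number depending only on $k$ and the link (Theorem~\ref{th:main}). For canonical links the bound is $2^{-\sqrt k}$. Thus interactions among $O\{\log^2(1/\epsilon)\}$ responses determine the fixed-effects information to relative accuracy $\epsilon$, however large the block and however many or variable the random effects. We know of no earlier approximation with a relative error bound that is uniform over this class. Section~\ref{sec:approx} also treats sharpness and computation. Section~\ref{sec:strong} concerns strong dependence, and Section~\ref{sec:design} draws consequences for design. Proofs of the theorems are in the Appendices.

The idea is to let the random effects move with the parameter, so that observing them adds as little information as possible. Parametric versions of this device are known as efficient augmentation and partial non-centring \citep{mvd,prs,tn}. For canonical links, the easy inequality $M\preceq M^{(1)}$ is a case of the van Trees inequality of \citet{gl}, whose optimization over vector fields was studied by \citet{tsang}. The higher orders are in the spirit of \citet{bhat}. Our contribution is the inequality in the other direction. Its proof combines the decomposition of \citet{hoef} with the $L^2$ method for the inequality of \citet{bl}, as in \citet{cfm}, carried out in a Hessian metric \citep[cf.][]{kol}.

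\section{Preliminaries}

\subsection{The model for a block}

Let $Y=(y_1,\ldots,y_m)$ be the responses in a block and let $u\sim N(0,I_r)$. Given $u$, the responses are independent, and $y_j$ has log-density $\ell_j(y_j;\nu_j)$ with predictor
\[
\nu_j=F_j\beta+Z_ju\in\R^{d_j}.
\]
Usually $d_j=1$, $F_j=f(x_j)^\T$ and $Z_j=z_j^\T=z(x_j)^\T G^{1/2}$, where $x_j$ is the treatment and $G$ is the covariance matrix of the random effects on their original scale. A random intercept has $r=1$ and $z_j=\sigma$. We stack the $\nu_j$, $F_j$ and $Z_j$ into $\nu$, $F$ and $Z$. There is no restriction on $Z$, so an experiment with crossed or nested random effects may be regarded as a single block.

\begin{assumption}\label{as}
Each response is of one of the following types.

(a) Canonical: $\ell_j=y_j^\T\nu_j-b_j(\nu_j)$, where the cumulant function $b_j$ is finite on $\R^{d_j}$, and $E\{\tr b_j''(\nu_j)\}$ is finite and continuous in $\beta$.

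(b) Binary, with probit or complementary log-log link.
\end{assumption}

Type (a) includes binomial and multinomial logit, Poisson log-linear, and normal responses with known variance. Set $\kappa=1$ if all responses are of type (a), $\kappa=1/2$ if a complementary log-log link occurs, and $\kappa=4/5$ otherwise. With $\ell=\sum_j\ell_j$, write
\[
\rho=\frac{\partial\ell}{\partial\nu},\qquad
C=-\frac{\partial^2\ell}{\partial\nu\,\partial\nu^\T},\qquad
W(u)=E(C\mid u)=\var(\rho\mid u).
\]
For scalar responses, $W$ is the diagonal matrix of the usual generalized linear model weights $w_j$. The role of $\kappa$ is that $C\succeq\kappa W$ for every outcome (Lemma~\ref{lem:kappa}). Here $\succeq$ is the Loewner order.

\subsection{Information matrix and optimality criteria}\label{sec:crit}

As in \citet{ww}, we treat $G$ as known. Fix a direction $\alpha$ for $\beta$ and put $a=F\alpha$. The complete-data score is $S=a^\T\rho$, the marginal score is $s=E(S\mid Y)$, and the information matrix $M$ of the block satisfies
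\[
\alpha^\T M\alpha=E(s^2)=\I,\quad\text{say}.
\]

A design $\xi$ assigns proportions $\pi_i$ to finitely many blocks $\zeta_i$, and $M(\xi,\theta)=\sum_i\pi_iM(\zeta_i,\theta)$, where $\theta=(\beta,G)$. Approximations are extended from blocks to designs in the same way. Let $\Psi$ be nonnegative, nondecreasing in the Loewner order and homogeneous of degree one. This covers the $D$-, $A$-, $E$- and $c$-criteria. For a prior on $\theta$, which may be degenerate, set $\psi(\xi)=E_\theta[\log\Psi\{M(\xi,\theta)\}]$. The efficiency of $\xi$ in a class $\Xi$ is $\exp\{\psi(\xi)-\sup_\Xi\psi\}$, where we assume that $\psi$ is well defined and its supremum is finite.

\section{Approximations via displacement of the random effects}\label{sec:approx}

\subsection{Definition and uniform accuracy}

A \emph{field} is a finite sum of terms $v_0(u)\prod_jq_j(y_j)$, where $v_0:\R^r\to\R^r$ is smooth with compact support and the $q_j$ are bounded and measurable. It has \emph{order at most $n$} if it is a sum of such terms each involving at most $n$ responses. With derivatives taken in $u$, define
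\[
\delta v=u^\T v-\dv v,\qquad Dv=\delta v-\rho^\T Zv=-\frac{\dv\{p(u\mid Y)v\}}{p(u\mid Y)} .
\]
Then $E(Dv\mid Y)=0$. So $Dv$ is a control variate of Stein type \citep{ogc}, and $S+Dv$ has conditional mean $s$ for every field $v$.

\begin{definition}
For $k\ge1$, the approximation of order $k$ is given by
\[
\alpha^\T M^{(k)}\alpha=\inf\{E(S+Dv)^2: v\text{ is a field of order at most }k-1\}.
\]
\end{definition}

This is the squared distance of $S$ from a linear space, and so is a quadratic form in $\alpha$. Our main result is the following.

\begin{theorem}[Uniform accuracy]\label{th:main}
Under Assumption~\ref{as}, for all $m$, $r$, $F$, $Z$, $\beta$ and $k\ge1$,
\[
M\preceq M^{(k)}\preceq(1+\epsilon_k)M,\qquad
\epsilon_k=\frac1{\kappa(1+\kappa)}\left\{\frac{2}{\max(k+1,\,2^{\sqrt k})}\right\}^{\kappa}.
\]
In particular, for canonical links $\epsilon_k=\min\{(k+1)^{-1},2^{-\sqrt k}\}$.
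\end{theorem}

\begin{theorem}[Sharpness]\label{th:sharp}
Let $\epsilon_k^*$ be the least number such that $M^{(k)}\preceq(1+\epsilon_k^*)M$ for all models with $r=1$ and responses of type (a). Then (i) $\epsilon_1^*=1/2$, and (ii) there is a finite $c$ such that $\epsilon_k^*$ is not $O(e^{-c\sqrt k})$.
\end{theorem}

\subsection{The first-order approximation}

When $v$ depends on $u$ alone, $S+Dv=(a-Zv)^\T\rho+\delta v$. Hence
\begin{equation}\label{eq:first}
\alpha^\T M^{(1)}\alpha=\inf_vE\big\{(a-Zv)^\T W(u)(a-Zv)+(\delta v)^2\big\},
\end{equation}
and integration by parts gives $E(\delta v)^2=E\{|v|^2+\tr(\nabla v\,\nabla v)\}$. The responses do not appear in \eqref{eq:first}. Up to the factor $1+\epsilon_1$, the information therefore depends on the response distribution only through its weight function, as it does exactly in a model without random effects.

Two familiar formulae are related to \eqref{eq:first}. Constant $v$ gives $F^\T\{(EW)^{-1}+ZZ^\T\}^{-1}F$, a Schur complement bound of the kind used by \citet{dvz}. Deleting the term in $\nabla v$ gives $E\{F^\T(W^{-1}+ZZ^\T)^{-1}F\}$, the penalized quasi-likelihood information averaged over $u$. The first forbids variation in $v$ and the second attaches no cost to it.

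For a random intercept, the Euler equation of \eqref{eq:first} is
\[
-v''+uv'+\Big(1+\sigma^2\sum_jw_j\Big)v=\sigma\sum_jw_ja_j .
\]
A piecewise linear basis leads to a tridiagonal system. On a given grid, its assembly takes time linear in $m$.

\subsection{Higher orders for binary response}

Let $h$ be the inverse link and $h_j=h(\nu_j)$. Put $\chi_j=(y_j-h_j)/\{h_j(1-h_j)\}^{1/2}$ and $\chi_A=\prod_{j\in A}\chi_j$. The $\chi_A$ are orthonormal given $u$. With $\gamma_j=h'(\nu_j)(1-2h_j)/\{2h_j(1-h_j)\}$, direct calculation gives
\begin{equation}\label{eq:chi}
\rho_j=w_j^{1/2}\chi_j,\qquad \partial\chi_j/\partial\nu_j=-w_j^{1/2}-\gamma_j\chi_j,\qquad \rho_j\chi_j=w_j^{1/2}+2\gamma_j\chi_j .
\end{equation}
Write $v=\sum_Av_A(u)\chi_A$, with $v_A=0$ for $|A|\ge k$. Put $S_{\{j\}}=a_jw_j^{1/2}$, and $S_A=0$ for $|A|\neq1$. Then
\begin{equation}\label{eq:binary}
E(S+Dv)^2=\sum_{|A|\le k}E\Big\{S_A+\delta v_A-\sum_{j\in A}z_j^\T\big(\gamma_jv_A+w_j^{1/2}v_{A\setminus\{j\}}\big)\Big\}^2 .
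\end{equation}
There are $O(m^k)$ terms in place of $2^m$. For the logit link we can also bound the size of the basis needed for the $v_A$.

\begin{theorem}[Finite bases]\label{th:finite}
Suppose that all responses are binary with logit link, and let $\tau$ be the larger of $1$ and the operator norm of $Z$. Define $M^{(k,N)}$ by minimizing \eqref{eq:binary} over polynomials $v_A$ of degree at most $N\ge1$. There is a constant $c_k$, depending only on $k$, such that
\[
M\preceq M^{(k,N)}\preceq\big\{(1+\epsilon_k)^{1/2}+c_k\tau^3N^{-1/2}\big\}^2M .
\]
\end{theorem}

This least squares problem has $r\binom{N+r}{r}\sum_{i<k}\binom mi$ unknowns. For a prescribed relative accuracy, the number is polynomial in $m$ and $\tau$ when $r$ is fixed, and polynomial in $m$ and $r$ when $\tau$ is bounded. It does not depend on $\beta$. The normal equations require only Gaussian integrals of a polynomial times a function of at most two predictors, and these reduce to integrals in at most two dimensions. With a random intercept alone, enumeration can also be avoided by using the sufficiency of $\sum_jy_j$ for $u$. With a random slope, the sufficient statistic generally takes $2^m$ values.

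\section{Strong dependence}\label{sec:strong}

Consider binary responses with a common link, which is logit, probit or complementary log-log. Scale $\beta$ and $G^{1/2}$ together, so that
\[
\nu_j=\sigma(\eta_j+z_j^\T u),\qquad\sigma\to\infty,
\]
with $\eta_j$ and $z_j\ne0$ fixed. This extends the regime of \citet{ww}, for fixed treatments, to several random effects. Units with the same pair $(\eta_j,z_j)$ are \emph{tied}. Each distinct pair defines a hyperplane $\eta_j+z_j^\T u=0$. The pairs are in \emph{general position} if any of them whose hyperplanes share a point have linearly independent $z_j$. The hyperplanes divide $\R^r$ into open cells $c$, with standard normal probabilities $P_c(\eta)$.

\begin{theorem}[Asymptotic exactness]\label{th:strong}
Suppose that the distinct pairs are in general position, and that either there are no ties or the link is logit. Then $M^{(1)}\preceq\{1+o(1)\}M$ as $\sigma\to\infty$. If there are no ties, then
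\[
\sigma^2M\to F^\T Q_\infty F,\qquad Q_\infty=\sum_c\frac1{P_c}\Big(\frac{\partial P_c}{\partial\eta}\Big)\Big(\frac{\partial P_c}{\partial\eta}\Big)^\T .
\]
\end{theorem}

For a random intercept without ties, the cells correspond to the increasing outcomes of \citet{ww}. Their approximation needs a rule for deciding which predictors are close. Formula \eqref{eq:first} needs no such rule, and Theorem~\ref{th:main} continues to apply at near ties.

To see the difficulty for the marginal approximations, take a logistic random intercept with $m=2$, $\eta=(d,-d)^\T$ and $a=(1,-1)^\T$. If $d=0$ then $\I=2E(w_1)$, which is of order $\sigma^{-1}$. If $d\ne0$ then $\I$ is of order $\sigma^{-2}$. Adjusted marginal quasi-likelihood gives the two cases the same order, as do adjusted estimating equations with a fixed working correlation. Neither is therefore within a constant factor of $M$, even after rescaling by a function of $\sigma$.

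\section{Consequences for design and estimation}\label{sec:design}

Throughout this section Assumption~\ref{as} is in force.

\begin{corollary}[Guaranteed efficiency]
In any class of designs, and for any criterion and prior as in Section~\ref{sec:crit}, a design that is optimal for $M^{(k)}$ has efficiency at least $1/(1+\epsilon_k)$.
\end{corollary}

\begin{proof}
Replacing $M$ by $M^{(k)}$ increases $\psi(\xi)$ by between $0$ and $\log(1+\epsilon_k)$, for every $\xi$.
\end{proof}

For canonical links the guarantees at $k=1,2,3$ are $2/3$, $3/4$ and $4/5$. At $k=1$ the guarantee is $36/61$ for the probit link and $3/7$ for the complementary log-log link.

In linear mixed models, it is optimal to use the same approximate design in every block \citep{sch}. The next result is a counterpart for the exact likelihood of a non-normal model.

\begin{corollary}[Identical blocks]
Suppose that, under $\xi$, the mean number of occurrences per block of each treatment is an integer. Let $\bar\zeta$ be the block with these replication numbers. Then $M(\bar\zeta,\theta)\succeq M(\xi,\theta)/(1+\epsilon_1)$ for every $\theta$.
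\end{corollary}

\begin{proof}
By \eqref{eq:first}, $\alpha^\T M^{(1)}\alpha$ is an infimum of affine functions of the replication numbers, and so is concave in them. Thus $(1+\epsilon_1)M(\bar\zeta,\theta)\succeq M^{(1)}(\bar\zeta,\theta)\succeq M^{(1)}(\xi,\theta)\succeq M(\xi,\theta)$.
\end{proof}

So, for a canonical link, no reallocation of the treatments in a complete block design among its blocks can reduce any asymptotic variance by more than a third.

Finally, if $M_{\rm com}$ is the complete-data information, the largest eigenvalue of $I-M_{\rm com}^{-1}M$ is the expected fraction of missing information. It governs the large-sample rate of the EM algorithm \citep{mvd}.

\begin{corollary}[Missing information]
Let the link be canonical, let $M$ be nonsingular at $\beta_0$, and let $\epsilon>0$. For $\beta$ near $\beta_0$ there is a change of latent variable $u=\tilde u-V(\tilde u)(\beta-\beta_0)$, not involving $Y$, under which the fraction of missing information at $\beta_0$ is at most $1/3+\epsilon$.
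\end{corollary}

\begin{proof}
If $V$ is smooth with compact support, the map is a diffeomorphism for $\beta$ near $\beta_0$. The score of $(\tilde u,Y)$ at $\beta_0$ in direction $\alpha$ is $S+D(V\alpha)$. Choose the columns of $V$ to nearly attain \eqref{eq:first} for the coordinate directions. Since orthogonal projection is linear, $M_{\rm com}$ is then as close as we wish to $M^{(1)}\preceq3M/2$.
\end{proof}

\section{Discussion}

\citet{ww} observed that the information under strong dependence seems hard to recover from two marginal moments. Theorem~\ref{th:main} shows that two conditional moments recover it up to a constant, for any structure of normal random effects, and that interactions of bounded order recover it to any prescribed accuracy.

The constants are worst-case bounds, and we have not carried out a numerical study. The example that forces $3/2$ has a bivariate response, so the best constant for binary logistic models may be smaller. Theorem~\ref{th:finite} covers only the logit link and takes the bivariate integrals as given; its polynomial bounds are large. The restriction to fixed effects is necessary at first order. A single logistic response with predictor $\sigma u$ carries no information about $\sigma$, whereas the analogue of \eqref{eq:first} is positive.

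\section*{Appendix 1: Lemmas}

Put $t_j=Z_j^\T\rho_j$, $t=\sum_jt_j$, $H_j=\var(t_j\mid u)$ and $H=I+\sum_jH_j=I+Z^\T WZ$. The symbol $\nabla$ denotes differentiation in $u$ with $Y$ fixed, and $(\nabla e)_{il}=\partial_le_i$ for a field $e$. For a random scalar $q$, vector $e$ and $r\times r$ matrix $B$, define
\[
\|q\|^2=E(q^2),\qquad\|e\|^2=E(e^\T He),\qquad\|B\|^2=E|H^{1/2}BH^{-1/2}|^2,
\]
where $|\cdot|$ is the Euclidean or Frobenius norm. The inner products are written $\langle\cdot,\cdot\rangle$. There is an orthogonal decomposition $B=B^++B^-$ with $HB^+$ symmetric and $HB^-$ antisymmetric. Set
\[
[B_1,B_2]=E\tr(B_1B_2)=\langle B_1^+,B_2^+\rangle-\langle B_1^-,B_2^-\rangle .
\]
A \emph{test function} is the scalar analogue of a field. A \emph{gradient field} is $H^{-1}\nabla\varphi$ for a test function $\varphi$.

\begin{lemma}\label{lem:kappa}
Under Assumption~\ref{as}, $C\succeq\kappa W$.
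\end{lemma}

\begin{proof}
It suffices to treat one response. For type (a), $C=W$. For the complementary log-log link put $x=e^\nu$. Then $C/W=(e^x-1)/x\ge1$ if $y=0$, and $C/W=\frac12+\frac12\coth(x/2)-1/x\ge\frac12$ if $y=1$.

For the probit link we may take $y=1$, by symmetry. With $\lambda(x)=\phi(x)/\Phi(-x)$, we have $C/W=\{\nu+\lambda(-\nu)\}/\lambda(\nu)$. \citet{samp} showed that $\lambda$ is convex and that $\lambda(x)\ge\{3x+(x^2+8)^{1/2}\}/4$ for $x\ge0$. If $\nu\ge2$, the standard bound $\lambda(\nu)\le\nu+1/\nu$ gives $C/W\ge4/5$. If $0\le\nu\le2$, the numerator lies above its tangent at $1$. This tangent exceeds $0.65$ at $0$ and $1.91$ at $2$, while $4\lambda(0)/5<0.64$ and $4\lambda(2)/5<1.90$. By convexity it exceeds $4\lambda/5$ on $[0,2]$. If $\nu=-x\le0$, the numerator is at least $\{(x^2+8)^{1/2}-x\}/4\ge2^{-1/2}e^{-x/\sqrt8}$ and the denominator is at most $2\phi(x)$. So $C/W\ge\frac12\pi^{1/2}e^{-1/16}>4/5$.
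\end{proof}

\begin{lemma}\label{lem:D}
(i) For every field $e$,
\begin{equation}\label{eq:boch}
\|De\|^2=E\{e^\T(I+Z^\T CZ)e\}+[\nabla e,\nabla e].
\end{equation}
(ii) If $e$ is a gradient field, then $(\nabla e)^-=0$ and $\kappa(\|e\|^2+\|\nabla e\|^2)\le\|De\|^2$.

\noindent(iii) The functions $De$, with $e$ a gradient field, are dense in $\{q\in L^2:E(q\mid Y)=0\}$.
\end{lemma}

\begin{proof}
(i) Integration by parts for fixed $Y$ gives $\langle q,De\rangle=E(e^\T\nabla q)$. Take $q=De$, use $\partial_lDe=\{(I+Z^\T CZ)e\}_l+D(\partial_le)$, and integrate the last term by parts.

(ii) The array $\partial_lH_{in}$ is symmetric in its three indices. Indeed, a response of type (a) contributes a third derivative of $b_j(\nu_j)$, and one of type (b) contributes $w_j'z_{ji}z_{jl}z_{jn}$. Differentiating $He=\nabla\varphi$ gives $(H\nabla e)_{il}=\partial_i\partial_l\varphi-\sum_n(\partial_lH_{in})e_n$, which is symmetric. Now use \eqref{eq:boch} and $I+Z^\T CZ\succeq\kappa H$.

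(iii) Let $q\in L^2$ be orthogonal to all these functions. Products of bounded functions of the $y_j$ generate the $\sigma$-field of $Y$. So $E\{qD(H^{-1}\nabla\varphi)\mid Y\}=0$ almost surely, for each smooth compactly supported $\varphi(u)$. Apply this to a countable family of $\varphi$ that is $C^2$-dense among those supported in each ball. For almost every $y$, with $p=p(\cdot\mid y)$, the function $q(\cdot,y)\in L^2(p)$ is then a distributional solution of $\dv(pH^{-1}\nabla q)=0$. It is smooth by elliptic regularity. Take smooth compactly supported cut-offs $\vartheta\uparrow1$ with $\sup|\nabla\vartheta|\to0$. Multiplying the equation by $\vartheta^2q$, integrating, and using $H^{-1}\preceq I$, we get
\[
\int\vartheta^2(\nabla q)^\T H^{-1}\nabla q\;p\,du\le4\int q^2|\nabla\vartheta|^2p\,du\to0 .
\]
Hence $q$ is a function of $Y$.
\end{proof}

Let $E_j$ denote integration over $y_j$, with $u$ and the other responses fixed. The Hoeffding components of a function $e$ are $e_{(A)}=\prod_{j\in A}(1-E_j)\prod_{j\notin A}E_je$, and they are orthogonal given $u$. From now on, $e_n=\sum_{|A|=n}e_{(A)}$ and $e_{\le n}=e_0+\cdots+e_n$. If $e$ is a field, then $e_{\le n}$ is a field of order at most $n$. Since $H$ depends only on $u$, the components are orthogonal for all the forms above, and taking components commutes with $B\mapsto B^\pm$. Define
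\[
\Lambda_je=E_j(e\,t_j^\T),\qquad\Lambda=\sum_j\Lambda_j,\qquad\Lambda^*e=\sum_jt_j^\T E_je .
\]
As $E_jt_j=0$, the operator $\Lambda$ lowers the order of a component by one, and $\Lambda^*$ raises it by one.

\begin{lemma}\label{lem:H}
For every field $e$ and $n\ge0$,
\begin{gather}
\nabla(e_{\le n})=(\nabla e)_{\le n}+\Lambda e_{n+1},\qquad D(e_{\le n})=(De)_{\le n}-\Lambda^*e_n,\label{eq:comm}\\
\|\Lambda e_n\|^2\le n\|e_n\|^2,\qquad\|\Lambda^*e_n\|^2\le\|e_n\|^2+[\Lambda e_n,\Lambda e_n]\le(n+1)\|e_n\|^2.\label{eq:ladder}
\end{gather}
\end{lemma}

\begin{proof}
We have $\nabla E_je=E_j\nabla e+\Lambda_je$. Thus $E_j\nabla e_{(A)}=-\Lambda_je_{(A)}$ for $j\in A$. Moreover $\Lambda_je_{(A)}$ is a pure $(A\setminus\{j\})$-component if $j\in A$, and is zero otherwise. So $(\nabla+\Lambda)e_{(A)}$ involves only the responses in $A$ and is annihilated by $E_j$ for each $j\in A$. Therefore $\nabla+\Lambda$ commutes with taking components, which gives the first identity. The same identity holds for test functions, and its adjoint is the second.

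Fix $A$ with $|A|=n-1$, and condition on $u$ and the responses in $A$. The $A$-component of $H^{1/2}(\Lambda e_n)H^{-1/2}$ is the covariance between $\sum_{j\notin A}H^{1/2}e_{(A\cup\{j\})}$ and $\sum_{j\notin A}H^{-1/2}t_j$. The latter vector has covariance matrix at most $I$. By Bessel's inequality, applied to each row, this component of $\Lambda e_n$ has squared norm at most $\sum_{j\notin A}\|e_{(A\cup\{j\})}\|^2$. Summing over $A$ gives the first bound.

For the second, write $e$ for $e_n$. If $j\ne l$, integrating over $y_j$ and $y_l$ shows that
\[
E\{(t_j^\T E_je)(t_l^\T E_le)\}=E\tr\{E_jE_l(e\,t_l^\T)\,E_jE_l(e\,t_j^\T)\}=[\Lambda_le,\Lambda_je].
\]
Consequently
\[
\|\Lambda^*e\|^2=[\Lambda e,\Lambda e]+\sum_j\Big(E\{(E_je)^\T H_jE_je\}-[\Lambda_je,\Lambda_je]\Big).
\]
Put $\bar e=e-E_je$, and let a prime denote replacement of $y_j$ by a conditionally independent copy. By Cauchy--Schwarz,
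\[
|[\Lambda_je,\Lambda_je]|=|E\{(t_j^\T\bar e')(t_j'^\T\bar e)\}|\le E(t_j'^\T\bar e)^2=E(\bar e^\T H_j\bar e).
\]
The $j$th summand is therefore at most $E(e^\T H_je)$, and $\sum_jH_j\preceq H$.
\end{proof}

The factor $n+1$ in \eqref{eq:ladder} would yield an error of order $1/k$ for canonical links. The next lemma improves it for gradient fields. It shows that $\|\Lambda^*e_k\|$ can be large only if about $\sqrt k$ lower orders are also large.

\begin{lemma}\label{lem:trunc}
If $e$ is a gradient field and $k\ge1$, then
\[
\|D(e_{\le k})\|^2\le(1+K_k/\kappa)\|De\|^2,\qquad K_k=\min\{k+1,\;1+\sqrt k+\sqrt{2k+2}\}.
\]
\end{lemma}

\begin{proof}
Put $X_n=\|\Lambda^*e_n\|^2$ and $U=\|De\|^2/\kappa$. Then $U$ bounds both $\|De\|^2$ and $\|e\|^2+\|\nabla e\|^2$. By \eqref{eq:comm} and orthogonality, $\|D(e_{\le n})\|^2\le\|De\|^2+X_n$. So it suffices to show that $X_k\le K_kU$. The bound $X_k\le(k+1)U$ is in \eqref{eq:ladder}.

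Apply \eqref{eq:boch} to $e_{\le n}$. Using \eqref{eq:comm} and $(\nabla e)^-=0$, we obtain
\[
U+X_n\ge[\nabla(e_{\le n}),\nabla(e_{\le n})]\ge2[(\nabla e)_n,\Lambda e_{n+1}]+[\Lambda e_{n+1},\Lambda e_{n+1}].
\]
With \eqref{eq:ladder} this gives
\[
X_{n+1}\le X_n+U+\|e_{n+1}\|^2+2\sqrt{n+1}\,\|(\nabla e)_n\|\,\|e_{n+1}\| .
\]
Summing, and using Cauchy--Schwarz, we find $X_k\le X_n+(k-n+1+\sqrt k)U$ for $0\le n\le k$. Let $L=\lceil\sqrt{2k+2}\rceil\le k+1$ and average over $n=k-L+1,\ldots,k$. Since $\sum_{n\le k}X_n\le(k+1)U$,
\[
X_k\le\{(k+1)/L+(L-1)/2+1+\sqrt k\}U\le(\sqrt{2k+2}+1+\sqrt k)U.\qedhere
\]
\end{proof}

\section*{Appendix 2: Proof of Theorem~\ref{th:main}}

For every field $v$,
\begin{equation}\label{eq:pyth}
\|S+Dv\|^2=\I+\|S+Dv-s\|^2 .
\end{equation}
This proves $M\preceq M^{(k)}$. We call the last term the \emph{excess} of $v$.

\medskip\noindent\emph{Step 1: the case $k=1$.}
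By Lemma~\ref{lem:D}(iii), there is a sequence of gradient fields $g$ with $Dg\to s-S$. Terms $o(1)$ refer to this sequence. Put
\[
v=g_0,\qquad e=g-v,\qquad\Gamma=\Lambda g_1=E(e\,t^\T\mid u),\qquad b=a-Zv,
\]
and
\[
\Delta=\|De\|^2,\quad P=\|\delta v\|^2,\quad Q=E(b^\T Wb),\quad \mu_\pm=\|\Gamma^\pm\|^2,\quad x=E\{e^\T Z^\T(C-\kappa W)Ze\}.
\]
By Lemmas~\ref{lem:D} and~\ref{lem:H}, $\|Dv\|^2\le(1+1/\kappa)\|Dg\|^2$, so $\Delta$ stays bounded. Let $q=S+Dv=b^\T\rho+\delta v$. Then $q=s-De+o(1)$ in $L^2$, and $\langle s,De\rangle=0$. Also $E(De\mid u)=0$, by \eqref{eq:comm} with $n=0$, so $\delta v=E(q\mid u)=E(s\mid u)+o(1)$. Hence
\begin{equation}\label{eq:PQ}
P+Q=\I+\Delta+o(1),\qquad P\le\I+o(1),\qquad\Delta=-\langle q,De\rangle+o(1).
\end{equation}

We first bound $\Delta$ and $P$ from below. By \eqref{eq:comm}, $\nabla v=(\nabla g)_0+\Gamma$ and $\nabla e=\{\nabla g-(\nabla g)_0\}-\Gamma$. As $(\nabla g)^-=0$, it follows that $(\nabla v)^-=\Gamma^-$ and $[\nabla e,\nabla e]\ge\mu_+-\mu_-$. By \eqref{eq:ladder}, $\|e\|^2\ge\|g_1\|^2\ge\mu_++\mu_-$. Thus \eqref{eq:boch} gives
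\begin{equation}\label{eq:low}
\Delta\ge x+\kappa\|e\|^2+\mu_+-\mu_-\ge x+(1+\kappa)\mu_+-(1-\kappa)\mu_- .
\end{equation}
Similarly $P=E|v|^2+[\nabla v,\nabla v]\ge\|(\nabla v)^+\|^2-\mu_-$.

Next we bound $\Delta$ from above. We have $\langle q,De\rangle=E(e^\T\nabla q)$, where $\nabla q=-(\nabla v)^\T t-Z^\T Cb+\nabla\delta v$. Since $E(e\mid u)=0$, functions of $u$ alone contribute nothing to $E(e^\T\nabla q)$. Therefore
\begin{align*}
\Delta&=[\nabla v,\Gamma]+E\{e^\T Z^\T(C-\kappa W)b\}+o(1)\\
&\le\{(P+\mu_-)\mu_+\}^{1/2}-\mu_-+\{x(1-\kappa)Q\}^{1/2}+o(1),
\end{align*}
by Cauchy--Schwarz and Lemma~\ref{lem:kappa}. The arithmetic--geometric mean inequality and \eqref{eq:low} now yield
\begin{align*}
2\Delta&\le\frac{P+\mu_-}{1+\kappa}+(1+\kappa)\mu_+-2\mu_-+x+(1-\kappa)Q+o(1)\\
&\le\Delta+\frac P{1+\kappa}+(1-\kappa)Q+o(1),
\end{align*}
because the remaining coefficient of $\mu_-$, namely $(1+\kappa)^{-1}-1-\kappa$, is negative. Eliminating $Q$ by \eqref{eq:PQ},
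\[
\kappa\Delta\le(1-\kappa)\I+\frac{\kappa^2P}{1+\kappa}+o(1)\le\frac{\I}{1+\kappa}+o(1).
\]
The excess of $v$ is $\Delta+o(1)$, so the theorem holds for $k=1$.

\medskip\noindent\emph{Step 2: raising the order.}
Let $v$ be any field of order at most $k-1$, with excess $\Delta$, and put $q=S+Dv$. Then $q=q_{\le k}$. Choose gradient fields $e$ with $De\to q-s$. The term $\Lambda^*e_k$ in \eqref{eq:comm} has order exactly $k+1$, and so is orthogonal to $q$. Hence
\[
\langle q,D(e_{\le k})\rangle=\langle q,De\rangle\to\langle q,q-s\rangle=\Delta .
\]
Put $\lambda=\kappa/(\kappa+K_k)$. By \eqref{eq:pyth} and Lemma~\ref{lem:trunc}, the field $v-\lambda e_{\le k}$, which has order at most $k$, has excess at most
\[
\Delta-2\lambda\Delta+\lambda^2(1+K_k/\kappa)\Delta+o(1)=\frac{\Delta}{1+\kappa/K_k}+o(1).
\]
Since $1+\kappa/K\ge(1+1/K)^\kappa$, induction gives
\[
\alpha^\T(M^{(k)}-M)\alpha\le\epsilon_1\I\,\Pi_k^{-\kappa},\qquad\Pi_k=\prod_{n=1}^{k-1}(1+1/K_n).
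\]

\medskip\noindent\emph{Step 3: the product.}
From $K_n\le n+1$ we get $2\Pi_k\ge k+1$, and $k+1\ge2^{\sqrt k}$ for $k\le16$. For $n\ge16$,
\[
K_n+\tfrac12\le\tfrac{11}8\sqrt n+\sqrt2\sqrt{n+1}\le(\sqrt n+\sqrt{n+1})/\log2 .
\]
So $\log(1+1/K_n)\ge1/(K_n+\frac12)\ge(\sqrt{n+1}-\sqrt n)\log2$. Thus $2\Pi_k\ge2^{\sqrt k}$ for all $k$. \qed

\section*{Appendix 3: Proofs of Theorems~\ref{th:sharp}--\ref{th:strong}}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(i) Take one response $y=(T,\cos\omega T)^\T$, with standard normal base measure for $T$ and predictor $(\sigma u,\beta)^\T$. Work at $\beta=0$. Put $x=\sigma u$ and $f(x)=e^{-\omega^2/2}\cos\omega x$. Then $T\mid u\sim N(x,1)$ and $S=\cos\omega T-f(x)$. Also $x\mid T\sim N(dT,d)$, with $d=\sigma^2/(1+\sigma^2)$. Hence $s=\cos\omega T-e^{-(1+d)\omega^2/2}\cos d\omega T$, and
\[
M\to\tfrac12(1-e^{-\omega^2})^2\qquad(\sigma\to\infty).
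\]
Here $W_{11}=1$, $W_{12}=f'(x)$ and $E(W_{22})\to\frac12(1-e^{-\omega^2})$. For any constant $c$,
\[
E(\delta v)^2\ge2cE(f\,\delta v)-c^2E(f^2)=2cE(\sigma vf')-c^2E(f^2).
\]
Insert this in \eqref{eq:first} and minimize pointwise in $v$. With $c=\omega^2/(1+\omega^2)$,
\[
M^{(1)}\ge E\{W_{22}-(1-c)^2f'^2-c^2f^2\}\to\tfrac12\{1-e^{-\omega^2}(1+c)\}.
\]
As $\omega\to0$, this limit is $3\omega^4/4+O(\omega^6)$, while that of $M$ is $\omega^4/2+O(\omega^6)$. So $\epsilon_1^*\ge1/2$, and Theorem~\ref{th:main} gives equality.

(ii) Take one logistic response $y_0$ with predictor $\beta+u$, and $n$ responses $y_i\sim N(n^{-1/2}u,1)$. Work at $\beta=0$. Then $T=n^{-1/2}\sum_{i\ge1}y_i=u+X$, with $X$ standard normal and independent of $u$. The information $M>0$ does not depend on $n$. When $y_0=1$, the score is $s=(L'/L)(T/2)$, where $L(x)=E\{h(x+X/\sqrt2)\}$.

As a Gaussian convolution of a bounded function, $L$ is entire and $|L(x)|\le e^{|x|^2}$. If $L$ had no zero, Hadamard's theorem would make $\log L$ a polynomial. This is impossible, because $L$ increases from $0$ to $1$ on $\R$. Let $x_0$ be a complex zero, and put $R=|x_0|+1$.

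Expand $(L'/L)\{(u+X)/2\}=\sum_lc_l(u)\mathrm{He}_l(X)/\sqrt{l!}$ in Hermite polynomials. Each term can be expanded further in products of Hermite polynomials in the $n$ normal errors. The products involving $l$ distinct errors carry a fraction $n!/\{(n-l)!\,n^l\}$ of the squared norm of $\mathrm{He}_l(X)$, and this tends to $1$. By \eqref{eq:pyth}, $M^{(k)}-M\ge\|s-s_{\le k}\|^2$. Restricting to $y_0=1$ and letting $n\to\infty$, we get
\[
\epsilon_k^*M\ge E\Big\{h(u)\sum_{l>k}c_l(u)^2\Big\}.
\]

Suppose that $\epsilon_k^*=O(e^{-5R\sqrt k})$. Then $\sum_le^{4R\sqrt l}c_l(u)^2<\infty$ for almost every $u$. Fix such a $u\in[-1,1]$. We use the classical link between Hermite coefficients and analytic continuation \citep{hille}. From $\mathrm{He}_l(x)=\sum_j\binom ljx^j\mathrm{He}_{l-j}(0)$ and $|\mathrm{He}_j(0)|\le\sqrt{j!}$, we have $|\mathrm{He}_l(x)|/\sqrt{l!}\le e^{|x|\sqrt l}$. So the series converges to a holomorphic function in the disc $|x|<2R$. This contradicts the pole of $(L'/L)\{(u+x)/2\}$ at $x=2x_0-u$.
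\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Equation \eqref{eq:pyth} holds for polynomial $v_A$, which gives the lower bound. For the upper bound, assume $S\ne0$ and let $c$ denote constants depending only on $k$. We have $w_j\le1/4$, $I\preceq H\preceq2\tau^2I$, $|z_j|\le\tau$, $|\gamma_j|\le1/2$, $|\gamma_j'|\le1/4$ and $|(w_j^{1/2})'|\le w_j^{1/2}/2$.

For a gradient field $e$, Lemma~\ref{lem:D} and $\nabla S=-Z^\T Wa$ give
\[
\|S+De\|^2\ge E\{(a-Ze)^\T W(a-Ze)+|e|^2\}\ge\|S\|^2/(1+\tau^2/4).
\]
Letting $De\to s-S$ shows that $\|S\|^2\le2\tau^2\I$.

Appendix 2 constructs fields $v$ of order at most $k-1$ with $\|S+Dv\|^2\le(1+\epsilon_k)\I+o(1)$. Each is a linear combination, with coefficients in $[-1,1]$, of $k$ truncations of gradient fields $e$ satisfying $\|De\|\le2\|S\|$. By Lemmas~\ref{lem:D} and~\ref{lem:H}, $\|v\|+\|\nabla v\|+\|\Lambda v\|\le c\|S\|$. By \eqref{eq:chi},
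\[
\sum_A\chi_A\nabla v_A=\nabla v+\Lambda v+\sum_A\chi_Av_A\sum_{j\in A}\gamma_jz_j^\T .
\]
Let $\mathbf v$ collect the $v_A$, and let $\|\cdot\|_2$ be the Euclidean $L^2$ norm under $N(0,I_r)$. It follows that $\|\mathbf v\|_2\le c\|S\|$ and $\|\nabla\mathbf v\|_2\le c\tau\|S\|$.

Write \eqref{eq:binary} as $\|\delta\mathbf v+\mathbf q\|_2^2$, where $\mathbf q=\mathbf S-B(u)\mathbf v$ and $\mathbf S$ collects the $S_A$. Each inner sum in \eqref{eq:binary} has at most $k$ terms, and $\sum_j(z_j^\T v_A)^2\le\tau^2|v_A|^2$. So $|B\mathbf v|\le c\tau|\mathbf v|$ and $|(\nabla B)\mathbf v|\le c\tau^2|\mathbf v|$. Also $\|\nabla\mathbf S\|_2\le\tau\|S\|$. Therefore $\|\nabla\mathbf q\|_2\le c\tau^2\|S\|$.

Let $\mathcal P_N$ be the orthogonal projection onto polynomials of degree at most $N$. The Hermite expansion shows that $\delta\mathcal P_N=\mathcal P_{N+1}\delta$ and $\|f-\mathcal P_Nf\|_2\le N^{-1/2}\|\nabla f\|_2$. Replacing $\mathbf v$ by $\mathcal P_N\mathbf v$ changes $\delta\mathbf v+\mathbf q$ to
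\[
\mathcal P_{N+1}(\delta\mathbf v+\mathbf q)+(\mathbf q-\mathcal P_{N+1}\mathbf q)+B(\mathbf v-\mathcal P_N\mathbf v).
\]
Its norm is at most $\|S+Dv\|+c\tau^2N^{-1/2}\|S\|$. The result follows from $\|S\|^2\le2\tau^2\I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strong}]
Write $M=F^\T QF$ and $M^{(1)}=F^\T Q^{(1)}F$, where $Q$ and $Q^{(1)}$ are the corresponding forms in $a\in\R^m$. Let $\partial_a$ denote differentiation in $\eta$ along $a$. First suppose that there are no ties.

\emph{Lower bound.} We can write $y_j=1(\nu_j+\varepsilon_j>0)$ with independent errors $\varepsilon_j$. The outcome with the sign pattern of cell $c$ then has probability $E\{P_c(\eta+\varepsilon/\sigma)\}$. The function $P_c$ is Lipschitz, and it is continuously differentiable near $\eta$ because the hyperplanes are distinct. By dominated convergence, this probability and its derivative in $\eta$ tend to $P_c$ and $\partial P_c/\partial\eta$. Hence $\liminf\sigma^2a^\T Qa\ge a^\T Q_\infty a$. The matrix $Q_\infty$ is positive definite: if $\partial_aP_c=0$ for all $c$, summing over the cells on one side of the $j$th hyperplane gives $a_j=0$.

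\emph{Upper bound.} An inconsistent linear system has residual bounded away from zero. So there is $\epsilon>0$ such that any collection of slabs $|\eta_j+z_j^\T u|\le2\epsilon$ with a common point has hyperplanes with a common point. For each such collection $A$, general position provides a vector $\bar v_A$ with $z_j^\T\bar v_A=a_j$ for $j\in A$. Let $\vartheta$ be smooth, equal to $1$ on $[-\epsilon,\epsilon]$ and zero outside $[-2\epsilon,2\epsilon]$. Put $\vartheta_j=\vartheta(\eta_j+z_j^\T u)$ and
\[
\bar v=\sum_A\bar v_A\prod_{j\in A}\vartheta_j\prod_{j\notin A}(1-\vartheta_j).
\]
The products form a partition of unity. Thus $\bar v$ and $\nabla\bar v$ are bounded, and $z_j^\T\bar v=a_j$ whenever $|\eta_j+z_j^\T u|\le\epsilon$. By a cut-off argument, $v=\bar v/\sigma$ may be used in \eqref{eq:first}. Since the weight function decays exponentially,
\[
\sigma^2a^\T Q^{(1)}a\le\sigma^2\sum_jE\{w_j(a_j-z_j^\T\bar v)^2\}+E(\delta\bar v)^2\to E(\delta\bar v)^2 .
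\]
By the divergence theorem, the Gaussian integral of $\delta\bar v$ over cell $c$ is $\partial_aP_c$. We may add to $\bar v$ any smooth field with compact support in the union of the open cells, at the cost of narrowing the slabs on which $z_j^\T\bar v=a_j$. A function orthogonal to the images of these fields under $\delta$ has zero gradient in each cell, and so is constant there. The infimum of $E(\delta\bar v)^2$ over such additions is therefore $\sum_c(\partial_aP_c)^2/P_c$. Since $Q\preceq Q^{(1)}$, both $\sigma^2Q$ and $\sigma^2Q^{(1)}$ tend to $Q_\infty$.

\emph{Ties.} Let the link be logit. If $a$ sums to zero in each class of tied units, then $S=a^\T Y=s$, so the positive semidefinite matrix $Q^{(1)}-Q$ annihilates $a$. By permutation symmetry, such vectors are $Q$-orthogonal to the vectors that are constant on each class. It therefore suffices to consider the latter. For them the upper bound is unchanged, with one hyperplane per class. The matching lower bound follows by retaining one response from each class.
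\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bhattacharyya(1946)]{bhat} Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.
\bibitem[Brascamp \& Lieb(1976)]{bl} Brascamp, H. J. \& Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.
\bibitem[Cordero-Erausquin et al.(2004)]{cfm} Cordero-Erausquin, D., Fradelizi, M. \& Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 410--427.
\bibitem[Doumbouya et al.(2026)]{dvz} Doumbouya, M., Vidard, A. \& Zahm, O. (2026). Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio. arXiv:2609.32282.
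\bibitem[Gill \& Levit(1995)]{gl} Gill, R. D. \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Hille(1940)]{hille} Hille, E. (1940). Contributions to the theory of Hermitian series II. \emph{Trans. Amer. Math. Soc.} 47, 80--94.
\bibitem[Hoeffding(1948)]{hoef} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem[Jiang et al.(2022)]{jwb} Jiang, J., Wand, M. P. \& Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. \emph{J. R. Statist. Soc.} B 84, 55--82.
\bibitem[Kolesnikov(2014)]{kol} Kolesnikov, A. V. (2014). Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.} 34, 1511--1532.
\bibitem[Maestrini et al.(2023)]{mbw} Maestrini, L., Bhaskaran, A. \& Wand, M. P. (2023). Second term improvement to generalised linear mixed model asymptotics. arXiv:2303.17855.
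\bibitem[Meng \& van Dyk(1997)]{mvd} Meng, X.-L. \& van Dyk, D. (1997). The EM algorithm: an old folk-song sung to a fast new tune. \emph{J. R. Statist. Soc.} B 59, 511--567.
\bibitem[Moerbeek \& Maas(2005)]{mm} Moerbeek, M. \& Maas, C. J. M. (2005). Optimal experimental designs for multilevel logistic models with two binary predictors. \emph{Commun. Statist. Theory Meth.} 34, 1151--1167.
\bibitem[Oates et al.(2017)]{ogc} Oates, C. J., Girolami, M. \& Chopin, N. (2017). Control functionals for Monte Carlo integration. \emph{J. R. Statist. Soc.} B 79, 695--718.
\bibitem[Papaspiliopoulos et al.(2007)]{prs} Papaspiliopoulos, O., Roberts, G. O. \& Sk\"old, M. (2007). A general framework for the parametrization of hierarchical models. \emph{Statist. Sci.} 22, 59--73.
\bibitem[Sampford(1953)]{samp} Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.
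\bibitem[Schmelter(2007)]{sch} Schmelter, T. (2007). The optimality of single-group designs for certain mixed models. \emph{Metrika} 65, 183--193.
\bibitem[Schmidt \& Schwabe(2018)]{ss} Schmidt, M. \& Schwabe, R. (2018). Optimal designs for Poisson count data with Gamma block effects. arXiv:1808.05412.
\bibitem[Tan \& Nott(2013)]{tn} Tan, L. S. L. \& Nott, D. J. (2013). Variational inference for generalized linear mixed models using partially noncentered parametrizations. \emph{Statist. Sci.} 28, 168--188.
\bibitem[Tekle et al.(2008)]{tekle} Tekle, F. B., Tan, F. E. S. \& Berger, M. P. F. (2008). Maximin $D$-optimal designs for binary longitudinal responses. \emph{Comput. Statist. Data Anal.} 52, 5253--5262.
\bibitem[Tsang(2020)]{tsang} Tsang, M. (2020). Physics-inspired forms of the Bayesian Cram\'er--Rao bound. \emph{Phys. Rev.} A 102, 062217.
\bibitem[Ueckert \& Mentr\'e(2017)]{um} Ueckert, S. \& Mentr\'e, F. (2017). A new method for evaluation of the Fisher information matrix for discrete mixed effect models using Monte Carlo sampling and adaptive Gaussian quadrature. \emph{Comput. Statist. Data Anal.} 111, 203--219.
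\bibitem[Waite \& Woods(2015)]{ww} Waite, T. W. \& Woods, D. C. (2015). Designs for generalized linear models with random block effects via information matrix approximations. \emph{Biometrika} 102, 677--693.
\bibitem[Woods \& van de Ven(2011)]{wv} Woods, D. C. \& van de Ven, P. (2011). Blocked designs for experiments with correlated non-normal response. \emph{Technometrics} 53, 173--182.
\end{thebibliography}
\end{document}
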